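# A Quasi-Polynomial Approximation Scheme for Bounded Complementarity Problems with Sparse P₀ Jacobians of Fixed Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual complexity bounds for Newton-type methods on nonmonotone complementarity problems depend on a condition number that can be exponential in the dimension $n$. We remove this dependence for the approximate solution of sparse *bounded* problems. We assume that the Jacobian is Lipschitz continuous, is a $P_0$-matrix throughout the box, and has off-diagonal entries that either vanish identically or stay away from zero. Suppose that it has $O(n)$ nonzeros, and that $1/\varepsilon$ and the constants in these assumptions are polynomial in $n$. For every fixed $\delta>0$, a deterministic block version of NE/SQP then satisfies all but $\delta n$ complementarity conditions to accuracy $\varepsilon$ in $\exp(O(\log^3 n))$ operations. With boundedly many nonzeros in each row and column, all $n$ conditions can be met to accuracy $\varepsilon$ in $\exp(O(\sqrt n\log^2 n))$ operations, and in $\exp(O(\log^2 n))$ operations if the sparsity graph is an expander. The proofs rest on a Cheeger-type inequality for sparse matrices that remain nonsingular under small diagonal perturbations.

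**Key Words:** Nonlinear complementarity problem, $P_0$-matrix, sequential quadratic programming, approximation scheme, expander decomposition.

## 1 Introduction

In [7] Gabriel studied the NE/SQP method of [15, 16] for the nonlinear complementarity problem (NCP) with upper bounds. That method works in the original $n$ variables, keeps them within their bounds, and reduces a merit function $\theta$ by solving convex quadratic programs. It is intended for large problems, but its convergence theory is asymptotic. This leaves open how much work is needed to make $\theta$ small when $n$ is large.

The natural setting for this question is the class of problems with $P_0$ Jacobians. It contains the smooth monotone problems, and regularization methods are known to converge on it [5, 19].

Existing complexity bounds involve an additional modulus. Ueda and Yamashita [21] treat uniform P-functions, with constants that depend on the regularity of the problem. For linear problems, interior-point bounds depend polynomially on the handicap of the matrix [10]. E.-Nagy and Végh [4] replace the handicap by its best value under row scaling, and Ma, Végh and Vladu [11] reduce the dependence to a square root. These quantities can be exponential in $n$ even for a matrix with two small integers in each row (Section 5). The general algorithms for unique sink orientations [20] need no modulus, but their bounds are exponential.

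In this paper we show that sparse bounded problems can be solved approximately without any such modulus, provided that the nonzero couplings between variables stay away from zero. With $O(n)$ couplings and polynomially bounded data, a point with $\theta(x)\le\delta n$ can be found in quasi-polynomial time for every fixed $\delta>0$. For affine problems this requires no lower bound on the couplings, so it applies to every $P_0$-matrix with $O(n)$ polynomially bounded entries. Under the coupling assumption we can also make every component of the residual small. For sparsity graphs of bounded degree this takes subexponential time, and for expanders of bounded degree it takes quasi-polynomial time. Without the $P_0$ assumption, even the last problem is PPAD-hard. The precise bounds are in Theorem 4.12. We know of no published bounds of these kinds for this class.

The main step is Theorem 3.6. It shows that a regularized sparse $P_0$ Jacobian can be badly conditioned only if its digraph has a small directed separator, which can be found by sorting the indices. At each iteration we can therefore either take a step of guaranteed length or split the problem, setting a few indices aside. The upper bounds are used twice: they make the regularization error small, and they limit the contribution to $\theta$ of an index that is set aside.

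Several ingredients come from earlier work.

- The scaling in Lemma 3.3 is a weak form of a theorem of Rump [18], which was applied to Newton steps for complementarity problems in [11].
- Repeated splitting along sparse cuts is the standard expander decomposition; see [9], and [1] for digraphs.
- Nested bisection is familiar from fixed-point computation [6].
- Our truncation argument is modeled on proximity arguments for L-convex functions [14].
- Expansion has been used to bound the least singular value of matrices with independent random entries [2, 17]. Our bound is deterministic.

## 2 The Sparse Bounded Complementarity Problem

After scaling the variables, we take the box to be $X=[0,1]^n$, with $n\ge2$. Let $f:X\to R^n$ be the restriction of a continuously differentiable function. The bounded NCP asks for $x\in X$ such that $x_i=0$ whenever $f_i(x)>0$, and $x_i=1$ whenever $f_i(x)<0$. As in [7, 16], its solutions are the zeros in $X$ of the *minimum sum map* $H$, with merit function $\theta$:

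$$H_i(x)=\min(x_i,f_i(x)_+)+\min(1-x_i,f_i(x)_-),\qquad \theta(x)=\tfrac12\|H(x)\|^2 .$$

Here $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Note that $0\le H_i\le1$ on $X$. Unmarked norms are Euclidean or spectral, $\log$ is the natural logarithm, and $\lg=\log_2$.

A matrix is a $P$-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative). Adding a positive diagonal matrix to a $P_0$-matrix gives a $P$-matrix.

We are given a number $L\ge1$ and a loopless digraph $G$ on $\{1,\dots,n\}$, and we make the following assumptions.

**(A1)** For $x,y\in X$, we have $\|f(x)\|_\infty\le L$, $\|\nabla f(x)\|\le L$ and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

**(A2)** The Jacobian $\nabla f(x)=(\partial f_i/\partial x_j)$ is a $P_0$-matrix for every $x\in X$.

**(A3)** Let $i\ne j$. If $j\to i$ is an arc of $G$, then $|\partial f_i/\partial x_j|\ge1/L$ on $X$. Otherwise $\partial f_i/\partial x_j$ vanishes on $X$.

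By compactness, (A3) holds for some $L$ whenever the off-diagonal zero pattern of $\nabla f(x)$ does not depend on $x$.

Let $m$ be $n$ plus the number of arcs, and let $\Delta$ be one plus the largest in-degree or out-degree. We fix an accuracy $\varepsilon\in(0,\frac12]$ and write

$$\Lambda=\log(nL/\varepsilon).$$

An *operation* is a real arithmetic operation, a comparison, or an evaluation of $f$ or $\nabla f$ at a point of $X$.

**Definition 2.1** *For a set $U$ of vertices of a digraph, $\partial^+U$ is the set of vertices outside $U$ that receive an arc from $U$, and $\partial^-U$ is the set of vertices outside $U$ that send an arc into $U$. The digraph is a $\varphi$-expander if both sets have at least $\varphi|U|$ elements whenever $U$ contains at most half of the vertices.*

## 3 Conditioning and Expansion

This section concerns a single real $n\times n$ matrix $A$, and $n=1$ is allowed. For $u\in R^n$ let $D_u=\operatorname{diag}(e^{u_i})$ and

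$$A^u=D_u^{-1}AD_u,\qquad\text{so that}\quad A^u_{ij}=A_{ij}e^{u_j-u_i}.$$

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, and identify a scalar with the corresponding constant vector.

**Definition 3.2** *Let $\mu\in(0,1]$. The matrix $A$ is $\mu$-regular if $A-Z$ is nonsingular for every real diagonal $Z$ with $\max_i|Z_{ii}|<\mu$. A gauge of such a matrix is a vector $u$ for which all entries of $(A^{-1})^u$ have modulus at most $2n/\mu$.*

The next lemma follows from [18], with a better constant. We include a short proof of the form that we need.

**Lemma 3.3** *Every $\mu$-regular matrix has a gauge $u$ such that the numbers $e^{u_i}$ can be computed in $O(n^3)$ operations.*

**Proof.** Let $S=A^{-1}$. Let $\gamma$ be the largest value of $|S_{i_1i_2}\cdots S_{i_ri_1}|^{1/r}$ over cycles of $r\ge1$ distinct indices. Since $\det S\neq0$, we have $\gamma>0$.

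For $\gamma'\ge\gamma$, give a step from $i$ to $j$ the weight $|S_{ij}|/\gamma'$. Let $e^{u_i}$ be the largest product of weights along a walk starting at $i$, where the empty walk has product one. No cycle has product greater than one, so these numbers are finite and the Bellman–Ford recursion computes them. They satisfy $|S^u_{ij}|\le\gamma'$. It therefore suffices to prove $\gamma\le2n/\mu$.

Take $\gamma'=\gamma$, and let $\omega$ be the index set of a maximizing cycle. Cycle products are unchanged by the scaling, so every entry of $S^u$ along this cycle has modulus $\gamma$. Choose $y_j$ independently and uniformly from $[-1,1]$ for $j\in\omega$, and put $y_j=0$ otherwise. Let $x=S^uy$.

For $i\in\omega$, condition on all components of $y$ except the one at the successor of $i$. This shows that $|x_i|<\gamma/(2n)$ has probability at most $1/(2n)$. Hence some $y$ gives $|x_i|\ge\gamma/(2n)$ for all $i\in\omega$.

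Put $Z_{ii}=y_i/x_i$ on $\omega$ and $Z_{ii}=0$ elsewhere. Then $A^ux=y=Zx$, so $A^u-Z=(A-Z)^u$ is singular. Thus $\mu\le\max_i|Z_{ii}|\le2n/\gamma$. □

A gauge bounds $A^{-1}$ only up to the factor $\exp(\max_i u_i-\min_i u_i)$. To control this factor, we fix $\tau\in(0,1]$ and define, for a rectangular matrix $Y$ and for $u\in R^n$,

$$\mathcal D(Y)=\det(I+\tau^{-2}Y^TY)=\det(I+\tau^{-2}YY^T),\qquad \Phi(u)=\log\mathcal D(A^u).$$

An empty matrix has $\mathcal D=1$. Adding a constant to $u$ does not change $\Phi(u)$.

**Lemma 3.4** *For all $u,w\in R^n$, we have $\Phi(u\vee w)+\Phi(u\wedge w)\le\Phi(u)+\Phi(w)$.*

**Proof.** Let $a_i^T$ be the $i$th row of $A$ and $e_i$ the $i$th unit vector. Put $Q_i=\tau^2e_ie_i^T+a_ia_i^T$ and $Q=\sum_ie^{-2u_i}Q_i$. Then $\tau^2I+(A^u)^TA^u=D_uQD_u$, so

$$\Phi(u)=-2n\log\tau+2\sum_iu_i+\log\det Q .$$

The matrix $Q$ is positive definite and each $Q_i$ is positive semidefinite. For $i\ne j$ it follows that

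$$\frac{\partial^2\Phi}{\partial u_i\partial u_j}=-4e^{-2u_i-2u_j}\operatorname{tr}(Q^{-1}Q_iQ^{-1}Q_j)\le0 .$$

Let $z=u\wedge w$. The vectors $u-z$ and $w-z$ are nonnegative and have disjoint supports. Therefore $\Phi(z+s(u-z)+t(w-z))$ has a nonpositive mixed derivative in $(s,t)$. Integration over $[0,1]^2$ gives the result. □

In the next lemma it is essential that the exponent is $|W|$ rather than $n$.

**Lemma 3.5** *Let $\|A\|\le1$. Suppose that $v\ge0$ has support $W$ and that $\Phi(v)\le\Phi(0)$. Then every minor of $A^v$ whose columns lie in $W$ has modulus at most $(3/\tau^2)^{|W|}$.*

**Proof.** For a matrix partitioned by columns, the determinant lemma gives

$$\mathcal D([Y_1\ Y_2])=\mathcal D(Y_1)\det\big(I+Y_2^T(\tau^2I+Y_1Y_1^T)^{-1}Y_2\big). \tag{1}$$

Thus appending a column never decreases $\mathcal D$, and appending a column of norm at most one multiplies it by at most $2/\tau^2$. The same holds for rows. With $R$ the complement of $W$, we obtain

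$$\mathcal D(A)\le(2/\tau^2)^{2|W|}\,\mathcal D(A_{RR}). \tag{2}$$

Let $Y_1$ and $Y_2$ consist of the columns of $A^v$ in $R$ and in $W$, respectively. Since $v\ge0$ and $v_R=0$, the matrix $Y_1=D_v^{-1}A_{\cdot R}$ has norm at most one, and its rows in $R$ form $A_{RR}$. Hence $\mathcal D(Y_1)\ge\mathcal D(A_{RR})$ and $\tau^2I+Y_1Y_1^T\preceq2I$. If $\xi$ is any minor of $Y_2$, then (1) and the Cauchy–Binet formula give

$$\mathcal D(A^v)\ge\mathcal D(A_{RR})\det(I+\tfrac12Y_2^TY_2)\ge\mathcal D(A_{RR})\,2^{-|W|}\xi^2 .$$

Combining this with (2) and $\mathcal D(A^v)\le\mathcal D(A)$ yields $\xi^2\le(8/\tau^4)^{|W|}$. □

Given a digraph on the indices and $\varphi\in(0,1]$, we call $U$ a *thin level set* of $u$ if $1\le|U|\le n/2$ and, for some $\lambda$, one of the following holds:

- $U=\{i:u_i>\lambda\}$ and $|\partial^+U|<\varphi|U|$;
- $U=\{i:u_i<\lambda\}$ and $|\partial^-U|<\varphi|U|$.

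**Theorem 3.6** *Let $\mu,\eta,\varphi\in(0,1]$. Suppose that $A$ is $\mu$-regular, that $\|A\|\le1$, and that each row and column of $A$ has at most $d$ nonzeros. Consider any digraph such that $|A_{ij}|\ge\eta$ for each arc $j\to i$, and any gauge $u$ of $A$. If $u$ has no thin level set, then*

$$\|A^{-1}\|\le\kappa:=\beta^{\,1+4d\lg n/\varphi},\qquad\text{where }\ \beta=\frac{12n^4}{\mu^2\eta}. \tag{3}$$

*In particular, (3) holds if the digraph is a $\varphi$-expander.*

**Proof.** Put $S=A^{-1}$ and $\tau=\mu/(2n^2)$, so that $\beta=3/(\tau^2\eta)$. For every $w\in R^n$,

$$\Phi(w)=2\log|\det A|-2n\log\tau+\log\det\big(I+\tau^2(S^w)^TS^w\big). \tag{4}$$

At $w=u$ the last term is at most $\tau^2\sum_{i,j}(S^u_{ij})^2\le1$.

After adding a constant, we may assume that zero is a median of the $u_i$. Consider the compact family of truncations

$$(u\wedge b)\vee a,\qquad \min_iu_i\le a\le0\le b\le\max_iu_i ,$$

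and let $z$ minimize $\Phi$ over this family. Since $\Phi(z)\le\Phi(u)$, equation (4) gives $1+\tau^2\|S^z\|^2\le e$. Thus

$$\|S^z\|\le2/\tau\le\beta. \tag{5}$$

It remains to bound the components of $z$. For $s\ge0$ let $W_s=\{i:z_i>s\}$. This set is empty or equal to $\{i:u_i>s\}$, and it has at most $n/2$ elements. By hypothesis,

$$|\partial^+W_s|\ge\varphi|W_s|. \tag{6}$$

Fix $\lambda\ge0$ and put $v=(z-\lambda)_+$, whose support is $W_\lambda$. The vector $z\wedge\lambda$ belongs to the family of truncations. Hence Lemma 3.4 gives

$$\Phi(v)=\Phi(z\vee\lambda)\le\Phi(0)+\Phi(z)-\Phi(z\wedge\lambda)\le\Phi(0),$$

and Lemma 3.5 applies to $v$.

We now exhibit a large minor of $A^v$. Let $r_i$ be the maximum of $(v_j-v_i)_+$ over the arcs $j\to i$, with $r_i=0$ if there are none. If $r_i>0$, let $j(i)\in W_\lambda$ attain the maximum. Start with the rows for which $r_i>0$. Repeatedly select a remaining row $i$ with largest $r_i$, and discard all remaining rows that have a nonzero in column $j(i)$, including $i$ itself.

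Each selection discards at most $d$ rows, so the selected $r_i$ sum to at least $\frac1d\sum_ir_i$. Moreover, a selected row vanishes in the columns of all earlier selections. The selected columns are therefore distinct, and together with the selected rows they form a triangular submatrix of $A^v$. Its order is at most $|W_\lambda|$, and its diagonal entries have modulus at least $\eta e^{r_i}$. By Lemma 3.5,

$$\eta^{|W_\lambda|}\exp\Big(\frac1d\sum_ir_i\Big)\le(3/\tau^2)^{|W_\lambda|},$$

that is, $\sum_ir_i\le d|W_\lambda|\log\beta$.

An index $i$ lies in $\partial^+W_s$ exactly when $z_i\le s<z_j$ for some arc $j\to i$. The set of such $s\ge\lambda$ has length $r_i$. With $h=2d\log\beta/\varphi$, inequality (6) gives

$$\varphi h\,|W_{\lambda+h}|\le\int_\lambda^\infty|\partial^+W_s|\,ds=\sum_ir_i\le\tfrac12\varphi h\,|W_\lambda| .$$

So $|W_\lambda|$ is at least halved whenever $\lambda$ increases by $h$. Since $|W_0|\le n/2$, the set $W_{h\lfloor\lg n\rfloor}$ is empty, and $\max_iz_i\le h\lg n$.

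Since $(A^T)^{-w}=(A^w)^T$, the same argument applies to $A^T$, $-u$, $-z$ and the reversed digraph. It gives $\min_iz_i\ge-h\lg n$. Finally, (5) yields

$$\|S\|=\|D_zS^zD_z^{-1}\|\le e^{2h\lg n}\beta=\kappa. \qquad\square$$

## 4 The Block NE/SQP Method

We return to (A1)–(A3). An active bound would remove a row of $\nabla f$ from the Newton system, and with it some arcs of $G$. To prevent this, we use a regularization that keeps the solution slightly inside the box. Define

$$\psi(t)=\frac{\varepsilon t}2+\frac{4L}{\varepsilon^2}\Big[(t-1+\varepsilon)_+^2-(\varepsilon-t)_+^2\Big],\qquad g_i(x)=\frac{\varepsilon}{10L}\big(f_i(x)+\psi(x_i)\big),$$

and from now on let

$$\mu=\frac{\varepsilon^2}{40L},\qquad\eta=\frac{\varepsilon}{10L^2}.$$

**Lemma 4.7** *The following statements hold on $X$.*

(a) *$\|\nabla g\|\le1$, and $\nabla g$ is Lipschitz with constant $1/\varepsilon$.*

(b) *$\nabla g-\mu I$ is a $P$-matrix, every principal submatrix of $\nabla g$ is $\mu$-regular, and $|\partial g_i/\partial x_j|\ge\eta$ for each arc $j\to i$.*

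(c) *$g_i(x)\le-3\varepsilon/10$ if $x_i=0$, $g_i(x)\ge3\varepsilon/10$ if $x_i=1$, and $|g_i(x)|\le\varepsilon/5$ if $x_i=\frac12$.*

(d) *If $|g_i(x)|\le\varepsilon/5$, then $\varepsilon/10\le x_i\le1-\varepsilon/10$.*

(e) *If $|g_i(x)|\le\mu$, then $H_i(x)\le\varepsilon$.*

**Proof.** On $[0,1]$ we have $\varepsilon/2\le\psi'\le\varepsilon/2+8L/\varepsilon$, and $\psi'$ is Lipschitz with constant $8L/\varepsilon^2$. With (A1), this gives (a).

The matrix $\nabla g-\mu I$ is a positive multiple of $\nabla f+\operatorname{diag}(\psi'(x_i)-\varepsilon/4)$. It is therefore a $P$-matrix, and it remains one after a positive diagonal matrix is added. Together with (A3), this gives (b).

Part (c) follows from $\psi(0)=-4L$, $\psi(1)\ge4L$ and $\psi(\frac12)=\varepsilon/4$. Part (d) follows from (a) and (c).

In (e) we have $|f_i(x)+\psi(x_i)|\le\varepsilon/4$. If $f_i(x)>\varepsilon$, then $\psi(x_i)<0$, so $x_i<\varepsilon$. If $f_i(x)<-\varepsilon$, then $\psi(x_i)>\varepsilon/2$, so $x_i>1-\varepsilon$. In both cases, and also when $|f_i(x)|\le\varepsilon$, we obtain $H_i(x)\le\varepsilon$. □

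The method has two parameters, $d\ge1$ and $\varphi\in(0,1]$. Let $\kappa$ be given by (3), and put

$$\rho=\frac{\varepsilon}{10n\kappa^2}.$$

The method maintains a partition $(B;C_1,\dots,C_s)$ of the indices such that no arc leads from a block $C_j$ to an earlier block. Initially, $B$ consists of the indices whose in-degree or out-degree exceeds $d-1$. The remaining indices, if any, form a single block.

Suppose that a thin level set $U$ is found in the digraph induced on a block $C$. Let $Y$ be its small boundary in that digraph, and let $V=C\setminus(U\cup Y)$. To *refine* the partition, we move $Y$ into $B$ and replace $C$ by two consecutive blocks. Their order is $(V,U)$ if $Y$ is the boundary $\partial^+U$ of an upper level set, and $(U,V)$ if $Y$ is the boundary $\partial^-U$ of a lower level set. In both cases the condition on arcs is preserved.

**Algorithm 4.8** Block NE/SQP Sweep

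**Step 0.** (Initialization) Given $x_B\in[0,1]^B$ and a tolerance $\zeta\in(0,\mu]$, put $x_i=\frac12$ for $i\notin B$. Set $j=1$.

**Step 1.** (Termination check) If $j>s$, return $x$. Otherwise put $C=C_j$ and $r=\|g_C(x)\|_\infty$. If $r\le\zeta$, increase $j$ by one and repeat this step.

**Step 2.** (Separator search) Compute a gauge of $A=\nabla_Cg_C(x)$. If it has a thin level set in the digraph induced on $C$, refine the partition and abandon the sweep.

**Step 3.** (Direction generation) With $t=\min(1,\rho/r)$, solve

$$\text{minimize}_p\ \ \tfrac12\|t\,g_C(x)+Ap\|^2\quad\text{subject to}\quad x_C+p\in[0,1]^C. \tag{7}$$

Replace $x_C$ by $x_C+p$ and go to Step 1.

Whenever a sweep is abandoned, the computation that called it restarts from the beginning with the refined partition.

Remark: By Lemma 4.7(a) and (c), we have $x_i-1\le g_i(x)\le x_i$. The minimum sum map of $g$ is therefore $|g|$. For $t=1$, problem (7) is thus an NE/SQP subproblem for $g_C$, in which the gradient of a component is retained when that component vanishes.

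**Lemma 4.9** *The following statements hold.*

(a) *There are at most $n-1$ refinements, and at all times $|B|\le2m/d+\varphi n\lg n$. The term $2m/d$ may be omitted if $d\ge\Delta$.*

(b) *A sweep that is not abandoned returns $x\in X$ with the given $x_B$ and with $|g_i(x)|\le\zeta$ for all $i\notin B$.*

(c) *Each sweep takes at most $\exp(O(d\Lambda\log n/\varphi))\cdot\lg(1/\zeta)$ operations.*

**Proof.** Initially $|B|\le2m/d$, and $B$ is empty if $d\ge\Delta$. In a refinement, $|U|+|Y|<2|U|\le|C|$, so both new blocks are nonempty. This bounds the number of refinements. Since $|Y|<\varphi|U|$, we can account for $Y$ by charging $\varphi$ to each index of $U$. The size of the block containing a charged index is at least halved, so each index is charged at most $\lg n$ times. This proves (a).

When work on a block begins, $r\le\varepsilon/5$ by Lemma 4.7(c). Suppose that this inequality holds on entering Step 3. Theorem 3.6 applies to $A$, and its bound increases with the order of the matrix, so $\|A^{-1}\|\le\kappa$. The vector $p=-tA^{-1}g_C(x)$ then satisfies

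$$\|p\|\le\kappa\sqrt n\,tr\le\kappa\sqrt n\,\rho\le\varepsilon/10 .$$

By Lemma 4.7(d) it is feasible for (7). It is therefore the unique solution, and one linear system suffices to find it. By Lemma 4.7(a), the next residual $r'$ satisfies

$$r'\le(1-t)r+\frac{\|p\|^2}{2\varepsilon}\le(1-t)r+\frac{(tr)^2}{2\rho}.$$

If $r>\rho$, then $r'\le r-\rho/2$. If $r\le\rho$, then $r'\le r^2/(2\rho)\le r/2$. Hence $r\le\varepsilon/5$ is maintained, and the block needs at most $1/\rho+\lg(1/\zeta)+1$ iterations.

By (A3) and the order of the blocks, work on later blocks does not change $g_C$. This proves (b).

Each iteration takes $n^{O(1)}$ operations, including the inspection of at most $2n$ level sets. Since $\log\beta=O(\Lambda)$, we have $\log(1/\rho)=O(d\Lambda\log n/\varphi)$, and (c) follows. □

We next show how to satisfy the conditions indexed by $B$. We use the following theorem of Moré and Rheinboldt [13], which builds on Gale and Nikaido [8]. If $F$ is differentiable on a rectangle and its Jacobian is everywhere a $P$-matrix, then for any two distinct points $y,z$ of the rectangle there is an index $i$ with $(z_i-y_i)(F_i(z)-F_i(y))>0$.

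**Lemma 4.10** *Let $\Theta=(2n/\mu)^n$. Suppose that $x,y\in X$ and that*

$$\min(|x_i-y_i|,\ |g_i(x)-g_i(y)|)\le\sigma\quad\text{for every } i .$$

*Then $\|x-y\|_\infty\le\Theta\sigma$.*

**Proof.** Renumber the indices so that $s_i=|x_i-y_i|$ is nonincreasing, and put $s_{n+1}=0$. Fix $j$ with $s_j>0$, and let $z=(x_1,\dots,x_j,y_{j+1},\dots,y_n)$. The quoted theorem, applied to $F(x)=g(x)-\mu x$, gives an index $i\le j$ with

$$|g_i(z)-g_i(y)|\ge\mu s_i\ge\mu s_j .$$

If $s_i\le\sigma$, then $s_j\le\sigma$. Otherwise $|g_i(x)-g_i(y)|\le\sigma$, and so

$$\mu s_j\le\sigma+\|z-x\|\le\sigma+ns_{j+1}.$$

Thus $\max(\sigma,s_j)\le(2n/\mu)\max(\sigma,s_{j+1})$ for every $j$, which gives the result. □

The constant $\Theta$ is exponentially large, but only its logarithm will enter the cost.

**Lemma 4.11** *Let $k=|B|$. After at most $\exp(O(k\log(n\Lambda)))$ sweeps, each with $\lg(1/\zeta)=O(n^2\Lambda)$, we either refine the partition or find $x\in X$ with $\|g(x)\|_\infty\le\mu$.*

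**Proof.** Assume that no sweep is abandoned. Write $B=\{b_1,\dots,b_k\}$ and $\zeta_l=\mu(2n\Theta)^{l-k}$ for $0\le l\le k$.

We construct procedures $\Pi_0,\dots,\Pi_k$. Procedure $\Pi_l$ receives values in $[0,1]$ for the variables indexed by $b_{l+1},\dots,b_k$. It returns $x\in X$ with these values and with $|g_i(x)|\le\zeta_l$ for all other indices $i$. For $\Pi_0$ we use one sweep with tolerance $\zeta_0$.

For $l\ge1$, let $x(t)$ be the output of $\Pi_{l-1}$ when, in addition to the received values, we prescribe $x_{b_l}=t$. Lemma 4.7(c) gives $g_{b_l}(x(0))<0<g_{b_l}(x(1))$. Bisection produces $t<t'$ with

$$t'-t\le\zeta_{l-1},\qquad g_{b_l}(x(t))<0\le g_{b_l}(x(t')).$$

This does not require $x(\cdot)$ to be continuous. The two points satisfy the hypothesis of Lemma 4.10 with $\sigma=2\zeta_{l-1}$. Consequently,

$$0\le g_{b_l}(x(t'))\le\|x(t')-x(t)\|\le2n\Theta\zeta_{l-1}=\zeta_l ,$$

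and $\Pi_l$ returns $x(t')$.

Each procedure calls the preceding one at most $3+\lg(1/\zeta_0)=O(n^2\Lambda)$ times, and $\Pi_k$ returns the required point. □

We can now prove the main result.

**Theorem 4.12** *Assume* (A1)–(A3)*, and let $\varepsilon\in(0,\frac12]$. Each of the following tasks can be performed deterministically, evaluating $f$ and $\nabla f$ only in $X$.*

(a) *For any $\delta\in(0,1]$, a point $x\in X$ with $H_i(x)\le\varepsilon$ for all but at most $\delta n$ indices can be found in*

$$\exp\Big(O\Big(\frac{m}{n\delta^2}\,\Lambda\log^2n\Big)\Big)$$

*operations. This point satisfies $\theta(x)\le(\varepsilon^2+\delta)n/2$.*

(b) *With $\ell=\log(n\Lambda)$, a point $x\in X$ with $\|H(x)\|_\infty\le\varepsilon$ can be found in*

$$\exp\Big(O\Big(\min\big\{(nm\Lambda)^{1/3}\ell^{4/3},\ (n\Delta\Lambda)^{1/2}\ell^{3/2}\big\}\Big)\Big)$$

*operations.*

(c) *If $G$ is a $\varphi$-expander for a given $\varphi\in(0,1]$, a point $x\in X$ with $\|H(x)\|_\infty\le\varepsilon$ can be found in $\exp(O(\Delta\Lambda\log n/\varphi))$ operations.*

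*All implied constants are absolute.*

**Proof.** By Lemma 4.9(a), restarts multiply the cost by at most $n$.

For (a), take $d=4m/(\delta n)$ and $\varphi=\delta/(2\lg n)$. Then $|B|\le\delta n$ at all times. Run Algorithm 4.8 with $x_B=\frac12$ and $\zeta=\mu$ until a sweep is completed. Lemmas 4.9 and 4.7(e) give the operation count and show that $H_i(x)\le\varepsilon$ outside $B$. The bound on $\theta$ follows from $H_i\le1$.

For (c), take $d=\Delta$. Then $B$ is empty and no thin level set exists, so a single sweep with $\zeta=\mu$ suffices.

For (b), let $0<k\le n$ and choose the parameters of part (a) with $\delta=k/n$. By Lemmas 4.9, 4.11 and 4.7(e), we reach $\|H(x)\|_\infty\le\varepsilon$ at a cost whose logarithm is

$$O(nm\Lambda\ell^2/k^2+k\ell).$$

The choice $k=(nm\Lambda\ell)^{1/3}$ gives the first bound. If instead we take $d=\Delta$ and $\varphi=k/(n\lg n)$, then again $|B|\le k$, and the logarithm of the cost is

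$$O(n\Delta\Lambda\ell^2/k+k\ell).$$

The choice $k=(n\Delta\Lambda\ell)^{1/2}$ gives the second bound. If the chosen $k$ exceeds $n$, we put all indices in $B$. Lemma 4.11 then gives the cost $\exp(O(n\ell))$, which is within the claimed bound. □

Remark: Suppose that $L/\varepsilon=n^{O(1)}$. The bound in (a) is quasi-polynomial whenever $m/n$ and $1/\delta$ are polylogarithmic in $n$. The bound in (b) is $\exp(o(n))$ whenever $m=O(n^{2-c})$ for some fixed $c>0$.

For affine problems, part (a) does not need the lower bound in (A3).

**Corollary 4.13** *Let $f(x)=Mx+q$, where $M$ is any $P_0$-matrix with $m-n$ nonzero off-diagonal entries. Let $L\ge1$ bound $\|M\|$ and $\max_{x\in X}\|f(x)\|_\infty$. Then the conclusion of Theorem* 4.12(a) *holds.*

**Proof.** Put $\varepsilon'=\varepsilon/2$ and $L'=\max(L,n/\varepsilon')$. For $i\neq j$, let $G$ have an arc $j\to i$ when $|M_{ij}|\ge\varepsilon'/n$. Run the method of part (a) with $\varepsilon'$ and $L'$, but choose the initial set $B$ according to the degrees in the full nonzero pattern of $M$. Theorem 3.6 allows nonzero entries that are not arcs, so the bounds on $|B|$ and on the cost remain valid.

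When the block containing $i$ is finished, $H_i\le\varepsilon'$. Afterwards $x_i$ stays fixed, and only variables $x_j$ with $|M_{ij}|<\varepsilon'/n$ change. Hence $f_i$ changes by at most $\varepsilon'$. For fixed $x_i$, the value $H_i$ is a 1-Lipschitz function of $f_i$, so its final value is at most $\varepsilon$. □

## 5 Examples

**Spatial price equilibrium.** In the multicommodity model tested in [7], each component of $f$ is nonlinear only in its own variable. The off-diagonal entries of the Jacobian are constants, so (A1) and (A3) hold for a suitable $L$. Theorem 4.12 applies to all data for which the Jacobian is $P_0$ on the box. Neither symmetry nor monotonicity is needed.

**An exponential handicap.** Let $n\ge3$ be odd, and define $M$ by $(Mv)_i=v_i+3v_{i-1}$, with cyclic indices. Its proper principal minors equal one and its determinant is $1+3^n$, so it is a $P$-matrix.

Scale the rows by any positive weights, and rotate the indices so that the first weight is smallest. Take $v_i=(-2)^{i-1}$ for $i<n$ and $v_n=0$. Then $v_1(Mv)_1=1$, while $v_i(Mv)_i=-2\cdot4^{i-2}$ for $1<i<n$.

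The handicap is the least $\hat\kappa\ge0$ such that, for every $v$, the sum of the positive products multiplied by $1+4\hat\kappa$ is at least the total modulus of the negative products. Hence $1+4\hat\kappa\ge2\cdot4^{n-3}$ under every row scaling. The handicap bounds of [4, 10, 11] therefore do not imply ours.

**The role of the $P_0$ assumption.** Let $f_i(x)=\sum_{j\to i}x_j-\frac12$. The condition $\|H(x)\|_\infty\le\varepsilon$ says that $x$ is an $\varepsilon$-equilibrium of a threshold game. Finding one is PPAD-hard for a fixed $\varepsilon>0$ and digraphs of bounded degree [3]. Adding the arcs of a bounded-degree expander, with a sufficiently small constant positive coefficient, changes each $f_i$ by at most $\varepsilon/2$. Thus Theorem 4.12(c) cannot hold without (A2), unless all of PPAD can be solved in quasi-polynomially many operations.

**The role of expansion.** Let $5A$ be tridiagonal, with subdiagonal $3$, diagonal $1$ and superdiagonal $-\frac14$. Then $\|A\|\le1$. Also $5A$ is diagonally similar to the identity plus a skew-symmetric matrix, so $A$ is $\frac15$-regular. Its digraph is a $(2/n)$-expander.

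For $v_i=(-2)^{i-n-1}-6^{i-n-1}$, all components of $Av$ vanish except the first, which has modulus at most $\frac35\,2^{-n}$. Since $|v_n|=\frac23$, we obtain $\|A^{-1}\|\ge2^n$. The exponential dependence on $1/\varphi$ in Theorem 3.6 is therefore necessary.

## 6 Conclusions

We have shown that sparse bounded complementarity problems satisfying (A1)–(A3), with polynomially bounded data, admit a quasi-polynomial approximation scheme for the normalized merit function $\theta/n$. All components of the residual can be made small in subexponential time, and in quasi-polynomial time on expanders of bounded degree. The reason is that a sparse regularized $P_0$ Jacobian can be badly conditioned only in the presence of a small directed separator.

These are worst-case bounds with very conservative step lengths, and we make no claim about practical performance. They concern residuals rather than distances to a solution. They do not decide whether $P$-matrix problems can be solved exactly in polynomial time [12]. It remains open whether the approximation scheme extends to dense Jacobians, or to nonlinear couplings that vanish on part of the box.

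## References

[1] Bernstein, A., Probst Gutenberg, M., and Saranurak, T., *Deterministic Decremental Reachability, SCC, and Shortest Paths via Directed Expanders and Congestion Balancing*, Proceedings of FOCS, 2020.

[2] Cook, N. A., *Lower Bounds for the Smallest Singular Value of Structured Random Matrices*, Annals of Probability, 46, pp. 3442–3500, 2018.

[3] Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T., *Pure-Circuit: Strong Inapproximability for PPAD*, Proceedings of FOCS, 2022.

[4] E.-Nagy, M., and Végh, L. A., *Handicap Reduction for Linear Complementarity Problems*, arXiv:2605.10701, 2026.

[5] Facchinei, F., and Kanzow, C., *Beyond Monotonicity in Regularization Methods for Nonlinear Complementarity Problems*, SIAM Journal on Control and Optimization, 37, pp. 1150–1161, 1999.

[6] Fearnley, J., Gordon, S., Mehta, R., and Savani, R., *Unique End of Potential Line*, Journal of Computer and System Sciences, 114, pp. 1–35, 2020.

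[7] Gabriel, S. A., *An NE/SQP Method for the Bounded Nonlinear Complementarity Problem*, Preprint MCS-P508-0495, Argonne National Laboratory, 1995.

[8] Gale, D., and Nikaido, H., *The Jacobian Matrix and Global Univalence of Mappings*, Mathematische Annalen, 159, pp. 81–93, 1965.

[9] Kannan, R., Vempala, S., and Vetta, A., *On Clusterings: Good, Bad and Spectral*, Journal of the ACM, 51, pp. 497–515, 2004.

[10] Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991.

[11] Ma, H., Végh, L. A., and Vladu, A., *Newton Steps Are Faster for Linear Complementarity Problems*, arXiv:2611.07815, 2026.

[12] Megiddo, N., *A Note on the Complexity of P-Matrix LCP and Computing an Equilibrium*, Research Report RJ 6439, IBM Almaden Research Center, 1988.

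[13] Moré, J., and Rheinboldt, W., *On P- and S-Functions and Related Classes of n-Dimensional Nonlinear Mappings*, Linear Algebra and Its Applications, 6, pp. 45–68, 1973.

[14] Murota, K., *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[15] Pang, J. S., and Gabriel, S. A., *NE/SQP: A Robust Algorithm for the Nonlinear Complementarity Problem*, Mathematical Programming, 60, pp. 295–337, 1993.

[16] Pang, J. S., and Qi, L., *Nonsmooth Equations: Motivation and Algorithms*, SIAM Journal on Optimization, 3, pp. 443–465, 1993.

[17] Rudelson, M., and Zeitouni, O., *Singular Values of Gaussian Matrices and Permanent Estimators*, Random Structures and Algorithms, 48, pp. 183–212, 2016.

[18] Rump, S. M., *Theorems of Perron–Frobenius Type for Matrices without Sign Restrictions*, Linear Algebra and Its Applications, 266, pp. 1–42, 1997.

[19] Sun, D., *A Regularization Newton Method for Solving Nonlinear Complementarity Problems*, Applied Mathematics and Optimization, 40, pp. 315–339, 1999.

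[20] Szabó, T., and Welzl, E., *Unique Sink Orientations of Cubes*, Proceedings of FOCS, pp. 547–555, 2001.

[21] Ueda, K., and Yamashita, N., *Global Complexity Bound Analysis of the Levenberg–Marquardt Method for Nonsmooth Equations and Its Application to the Nonlinear Complementarity Problem*, Journal of Optimization Theory and Applications, 152, pp. 450–467, 2012.
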